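# SLOW PLAYERS FOR FAST: AN APPROXIMATION SCHEME FOR SQUAD SYSTEMS WITH TWO-STATE OR DURABLE ASSETS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The squad system is a restless bandit in which assets tire when used and recover at rest. We ask whether its optimal average reward can be approached arbitrarily closely in polynomial time. We show that it can when idling is allowed and each asset has two states, whatever the rates, the rewards and the number of assets that may be active. A policy within a factor $1-\varepsilon$ of optimal is found in time $2^{\mathrm{poly}(1/\varepsilon)}$ times a polynomial in the size of the data. The scheme extends to assets with many states under a durability condition, and is then polynomial for fixed accuracy and durability. The main step shows that a group of slowly recovering assets can stand in for a quickly recovering group of the same total load, provided that each individual load is small. Approximation schemes follow for the heterogeneous machine repair problem with preemption, and for strictly indexable spinning plates with two states.

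*Keywords:* Approximation scheme; machine repair; Markov decision problem; restless bandit; squad system

2020 Mathematics Subject Classification: Primary 90C40; Secondary 68W25; 90B25

## 1. Introduction

Two players may each be fit for one hour in ten and yet be of different use to their coach. One plays for a minute and needs nine to recover, while the other plays for a day and needs nine days. The second can save up effort for the absence of a leading player, and the first cannot. In a large squad there may be as many such time scales as there are players, and an optimal selection policy must in principle attend to all of them.

Glazebrook *et al.* (2006) formulated the coach's problem as the *squad system*, a restless bandit in the sense of Whittle (1988), together with a companion model of investment called the *spinning plates problem*. Restless bandits are intractable in general (Papadimitriou and Tsitsiklis (1999)), and they therefore developed index heuristics, whose numerical performance was excellent. Their average reward indices depend on the transition rates only through ratios, and so do not distinguish between our two players. Example 3 below shows that this can be costly. We ask whether such losses are the unavoidable price of efficient computation.

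Earlier guarantees are of three kinds; Niño-Mora (2023) gives a survey. The first is asymptotic optimality, which began with Weber and Weiss (1990) and has been extended to fully heterogeneous assets by Zhang *et al.* (2025) and Narasimha and Gast (2025). These results let the number of active assets grow with the total number, and need stability or mixing conditions. The second is approximation within a constant factor. Guha *et al.* (2010) obtained factors of essentially 2 for several classes of restless bandit. Munagala and Shi (2008) obtained 1.51 for a version of preemptive machine repair, a problem closely related to the two-state squad system. The third concerns *recharging bandits*, in which recovery is a deterministic function of the time since last use. There, Kleinberg and Immorlica (2018) gave an approximation scheme for concave recovery, and Papadigenopoulos *et al.* (2022) obtained the fraction $1-1/\mathrm e$ for monotone recovery. A schedule can then be fixed in advance, whereas in the squad system it must respond to random events. We know of no earlier approximation scheme for the squad system or for heterogeneous machine repair.

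In Section 2 we state our main result, an approximation scheme for squads that may idle and whose assets are *durable*. Every two-state asset is durable, and no relation between the speeds of different assets is required. Section 3 deals with the case in which many assets may be active, where Whittle's relaxation is nearly attainable. The remaining case is the substantial one. In Section 4 we show that, among assets that can work for only a small fraction of the time, slow groups can substitute for fast ones. This ordering is used in Section 5 to replace the squad by one whose size does not depend on the original number of assets, and which can be solved exactly. Section 6 treats machine repair, spinning plates and squads that cannot idle.

Several devices are borrowed. Steering real assets by simulated ones is the idea of Hong *et al.* (2023), and Kleinberg and Immorlica (2018) also treat frequently and rarely used arms separately. The priority order of Lemma 2 is the rate-monotonic order of Liu and Layland (1973). Lemma 3 is a stochastic analogue of the burstiness constraints of Cruz (1991). The blocks of Section 5 are the linear grouping of Fernandez de la Vega and Lueker (1981).

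## 2. The squad system and its approximation

**Definition 1.** (*The squad system with idling.*)

(i) There are $J$ assets, of which at most $M\ge1$ may be active at any time. The state $X_j(t)$ of asset $j$ lies in $\{0,1,\dots,K_j\}$, where $K_j\ge 0$.

(ii) An active asset moves from $x$ to $x-1$ at rate $\nu_j(x)$, and a passive asset moves from $x$ to $x+1$ at rate $\rho_j(x)$. These rates are positive, except that $\nu_j(0)=\rho_j(K_j)=0$.

(iii) An active asset earns at rate $R_j(x)$, where $R_j$ is nonnegative and nondecreasing. A passive asset earns nothing.

This is family 2 of Glazebrook *et al.* (2006), with the idling option of their Section 5.1. The decision process is communicating, so its optimal average reward $r^{\mathrm{opt}}$ does not depend on the initial state. An optimal stationary policy can be found by a linear program of size polynomial in the numbers of system states and actions (Puterman (1994, Chapters 9 and 11)). After an initial period of rest, we may suppose that each asset starts in its top state.

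It is convenient to allow *efforts* $u_j(t)\in[0,1]$ with $\sum_j u_j(t)\le M$, which may depend on the past and on auxiliary randomness. Under effort $u$ an asset falls at rate $\nu(x)u$, rises at rate $\rho(x)(1-u)$ and earns at rate $R(x)u$. Every effort vector is the mean of a random set of at most $M$ assets. Efforts are therefore realized by uniformizing the process and drawing such a set afresh at each event. No policy of this kind earns more than $r^{\mathrm{opt}}$, since the optimality equation is affine in the efforts.

We write $\langle f\rangle$ for the limit of $T^{-1}\mathrm E\int_0^T f(t)\,\mathrm dt$ along a sequence $T\to\infty$ on which the finitely many averages under discussion converge. Such a sequence can be extracted from any other, so our lower bounds on rewards apply to the lower limit. We say that a process has *drift* $f$ if it differs from $\int_0^t f$ by a martingale. We use repeatedly the fact that

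$$\text{the drift } f \text{ of a bounded process satisfies } \langle f\rangle=0. \tag{1}$$

Let $z_j^+(x)$ and $z_j^-(x)$ be the proportions of time for which asset $j$ is in state $x$ and is respectively active and passive. Applying (1) to $1\{X_j\ge x\}$ gives

$$\nu_j(x)z_j^+(x)=\rho_j(x-1)z_j^-(x-1),\qquad 1\le x\le K_j. \tag{2}$$

In particular $z_j^+(x)\le\omega_j(x)$, where

$$\omega_j(x)=\rho_j(x-1)/\nu_j(x)$$

will be called the *load* of state $x$. Whittle's relaxation is the linear program

$$\bar r=\max\sum_{j,x}R_j(x)z_j^+(x), \tag{3}$$

taken over probability distributions $z_j$ that satisfy (2) and $\sum_{j,x}z_j^+(x)\le M$. Plainly $r^{\mathrm{opt}}\le\bar r$.

Throughout, $\varepsilon\le 1/50$ is the reciprocal of an integer, $0<\theta\le1$, and $K=\max(1,K_1,\dots,K_J)$.

**Definition 2.** Asset $j$ is *$(\varepsilon,\theta)$-durable* if $K_j=0$, or if it has a state $y$ such that

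$$R_j(y)\ge(1-\varepsilon)R_j(K_j-1),\qquad\text{and either } y=0 \text{ or } \omega_j(y)\ge\theta .$$

Thus a durable asset can sustain nearly its second-best reward rate for a non-negligible fraction of the time. Its top state may have an arbitrarily high reward and an arbitrarily small load.

**Theorem 1.** *Consider a squad system with idling and rational data, all of whose assets are $(\varepsilon,\theta)$-durable. A number $\hat r$ and a randomized policy with expected average reward at least $\hat r$ can be computed such that*

$$(1-40\varepsilon)\,r^{\mathrm{opt}}\le\hat r\le r^{\mathrm{opt}}.$$

*The time required is $(K+1)^{O(\varepsilon^{-55}/\theta)}$ times a fixed polynomial in the binary length of the data and $1/\varepsilon$.*

The policy is run by consulting a precomputed table, simulating Poisson clocks, and updating at most $J$ real variables that have explicit formulae between events. Apart from the table, this takes polynomially many real operations per real or simulated event.

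**Example 1.** A two-state asset is $(\varepsilon,1)$-durable for every $\varepsilon$, as we may take $y=0$. For two-state squads Theorem 1 therefore needs no assumption on the rates or rewards. An asset with any number of states is $(\varepsilon,\theta)$-durable if $\omega_j(K_j)\ge\theta$.

**Example 2.** Whittle's Ehrenfest project has $R_j(x)=r_jx$, $\nu_j(x)=\bar\nu_jx$ and $\rho_j(x)=\bar\rho_j(K_j-x)$. The state $y=\lceil(1-\varepsilon)K_j\rceil$ has load at least $\varepsilon\bar\rho_j/\bar\nu_j$. Theorem 1 thus gives a polynomial-time scheme for Ehrenfest squads in which the ratios $\bar\nu_j/\bar\rho_j$ are bounded, whatever the speeds and numbers of states.

**Example 3.** Let $M=1$, and take two two-state assets with $R_j(0)=0<R_j(1)$ and $\nu_j(1)=\rho_j(0)$. By Theorem 7 of Glazebrook *et al.* (2006), the index is $R_j(1)$ in state 1 and negative in state 0. The index policy is therefore a priority rule. If the preferred asset has rates $s$ times those of the other, the balance equations show that the two are active for proportions $1/2$ and $(1+2s)/(4+6s)$ of the time. Let both rewards tend to 1, with that of the slower asset slightly the larger, and let the speeds separate. The reward of the index policy tends to $3/4$, while that of the opposite priority tends to $5/6$.

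## 3. Shadow assets and large teams

All of our policies simulate a convenient process and keep the real assets at least as well rested as the simulated ones.

**Lemma 1.** *Let a process $Y$ on the states of an asset fall by one at intensity $\nu(Y)\alpha(t)$ and rise by one at intensity $\rho(Y)\beta(t)$. Suppose that the asset receives effort $u(t)\le\min\{\alpha(t),1-\beta(t)\}$ and that $Y(0)\le X(0)$. Then the controller can generate $Y$ in such a way that $Y(t)\le X(t)$ for all $t$.*

*Proof.* While $Y<X$, simulate $Y$ with independent randomness. While $Y=X$, let $Y$ fall whenever $X$ falls, and also at the additional rate $\nu(Y)(\alpha-u)$. When $X$ rises, let $Y$ rise with probability $\beta/(1-u)$. The intensities are as required and the order is preserved.

We call $Y$ a *shadow*. The lemma may be applied to several assets at once, with $\alpha$, $\beta$ and $u$ depending on the history of all the shadows.

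**Theorem 2.** *In every squad system with idling, a policy obtained from a solution of (3) earns at least $\bar r/\{1+1/(2\sqrt M)\}$. In particular, $r^{\mathrm{opt}}\ge 2\bar r/3$.*

*Proof.* Let $(z_j)$ solve (3). Consider the chain that moves from $(x,+)$ to $(x-1,-)$ at rate $\nu_j(x)$, and back at rate $\rho_j(x-1)$. By (2), $z_j$ is stationary for it. Take independent chains of this kind, one for each asset, and let $N$ be the number with sign $+$. Under the product of the $z_j$, both the mean and the variance of $N$ are at most $M$. Hence

$$\mathrm E\max(1,N/M)\le 1+\frac{\mathrm E|N-\mathrm EN|}{2M}\le 1+\frac1{2\sqrt M}.$$

Now run all the chains at the common speed $v=1/\max(1,N/M)$. The product law reweighted by $1/v$ is stationary for this time change, and we start from it. Give effort $v$ to each asset whose chain has sign $+$, and none to the others. The total effort is at most $M$. By Lemma 1 the chains can be generated as shadows, and the expected reward rate is then at least $\bar r/\mathrm E\max(1,N/M)$. This concludes the proof.

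Theorem 1 follows when $M\ge\varepsilon^{-2}$. In Sections 4 and 5 we assume that $M<\varepsilon^{-2}$, and we put

$$\ell=\varepsilon^4,\qquad \eta=\varepsilon^{10},\qquad \delta=\varepsilon^{50},\qquad \sigma=1-4\varepsilon .$$

## 4. Light assets: slow recovery as a substitute for fast recovery

Consider a two-state asset with $R_j(0)=0$. We call state 1 *fresh* and state 0 *tired*, and write $\nu_j$, $\rho_j$, $\omega_j$ and $R_j$ for $\nu_j(1)$, $\rho_j(0)$, $\omega_j(1)$ and $R_j(1)$. The asset is *light* if $\omega_j\le\delta$. The load of a group of light assets is the sum of their loads.

The policies that we construct give effort to such an asset only when it is fresh. Its recoveries may then be regarded as caused by a Poisson *clock* of rate $\rho_j$. The controller simulates those rings that occur while the asset is fresh.

We operate a group of light assets by means of *calls*. Number the assets so that $\rho_1\ge\rho_2\ge\cdots$. An asset may be called when it is fresh and not already on call. It then remains on call until it becomes tired or its clock rings, whichever happens first. A budget of effort $c(t)\le M$ is offered to the assets on call in numerical order, each taking the smaller of 1 and the amount that remains. Let $I_j(t)$ indicate that asset $j$ is on call.

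Our first lemma shows that a little spare capacity makes waiting negligible on every time scale at once.

**Lemma 2.** *Suppose that asset $j$ is called at intensity $\gamma_j(t)\le\Gamma\rho_j$, where $\Gamma\ge1$, and that $\sum_j\gamma_j(t)/\nu_j\le c(t)-\eta$ at all times. Then, for every $k$,*

$$\langle I_k\rangle\le 4\Gamma M^2\delta/\eta^2 .$$

*Proof.* Fix $k$ and write

$$U=\sum_{j\le k}\frac{I_j}{\nu_j},\qquad A=\sum_{j\le k}\frac{\gamma_j}{\nu_j},\qquad B=\sum_{j\le k}u_j,\qquad h=\frac{\delta}{\rho_k}.$$

For $j\le k$ we have $1/\nu_j=\omega_j/\rho_j\le h$. Calls increase $U$ at mean rate $A$, tiring decreases it at mean rate $B$, and rings can only decrease it.

If $B=c$, then $A-B\le-\eta$. If $B<c$, then each of the first $k$ assets that is on call receives effort 1. There are fewer than $M$ of these, so $U\le Mh$, while $A-B\le M-\eta$. In either case, the drift of $U^2$ is at most

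$$2U(A-B)+h(A+B)\le-2\eta U+4M^2h .$$

By (1), $\langle U\rangle\le 2M^2h/\eta$.

Next consider $I_kU$. When $I_k=0$, its drift is at most $\Gamma\rho_k(U+h)$. When $I_k=1$, its drift is at most $A-B$, since the tiring of asset $k$ reduces $I_kU$ by $U\ge1/\nu_k$. In this second case $B<c$ implies that $u_k=1$, and so $A-B\le-\eta+Mu_k$. From (1) and $\langle u_k\rangle\le\omega_k\le\delta$ we obtain

$$\eta\langle I_k\rangle\le\Gamma\rho_k(\langle U\rangle+h)+M\delta\le\Gamma\delta\Big(\frac{2M^2}{\eta}+1\Big)+M\delta\le\frac{4\Gamma M^2\delta}{\eta}.$$

The result follows.

For a bounded process $f$ and $\kappa>0$, define the moving average

$$f^{[\kappa]}(t)=\int_0^t\kappa\,\mathrm e^{-\kappa(t-s)}f(s)\,\mathrm ds .$$

The next two lemmas are near converses. The work done by a fast group has moving averages that seldom exceed its load appreciably. Any demand whose moving averages stay a little below the load can be met by a slow group.

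**Lemma 3.** *Consider a group of light assets with load $L$ and with all recovery rates at least $\kappa$. Under any policy, let $a(t)$ be the total effort given to its fresh members. Then*

$$\big\langle\{(a^{[\kappa]}-L)^+\}^2\big\rangle\le\delta L .$$

*Proof.* Put

$$Z=a^{[\kappa]}-L+\kappa\sum_{j\text{ fresh}}\frac1{\nu_j}.$$

Since $\omega_j\ge\kappa/\nu_j$, the drift of $Z$ is at most

$$\kappa(a-a^{[\kappa]})+\kappa\Big(\sum_{j\text{ tired}}\omega_j-a\Big)=\kappa\Big(L-\sum_{j\text{ fresh}}\omega_j-a^{[\kappa]}\Big)\le-\kappa Z .$$

Asset $j$ causes jumps in $Z$ of size $\kappa/\nu_j$, at a long-run rate of at most $2\rho_j$. Apply (1) to $(Z^+)^2$, using the inequality $\{(z+w)^+\}^2\le(z^+)^2+2z^+w+w^2$. This gives

$$2\kappa\langle(Z^+)^2\rangle\le\sum_j\frac{2\rho_j\kappa^2}{\nu_j^2}\le2\kappa\sum_j\omega_j^2\le2\kappa\delta L .$$

As $Z\ge a^{[\kappa]}-L$, the proof is complete.

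**Lemma 4.** *Consider a group of light assets with load $L$, where $\ell\le L\le2M$. Let $d(t)\in[0,M-2\eta]$ be an observed process that is generated independently of the group. Suppose that*

$$\big\langle 1\{d^{[\rho_j]}>(1-\varepsilon)L\}\big\rangle\le\varepsilon^{44}\quad\text{for every member } j. \tag{4}$$

*Then the group can be operated with total effort at most $d(t)+2\eta$, all of it given to fresh assets, so that the average total effort is at least $\langle d\rangle-2\varepsilon^{17}$.*

*Proof.* Define $x_j(t)$ and $g_j(t)$ by

$$x_j'=\rho_j(1-x_j)-g_jx_j,\qquad g_j=\frac{\rho_j\,d}{L\max(x_j,\varepsilon)},\qquad x_j(0)=1 .$$

Attach to asset $j$ a flag $\xi_j\in\{0,1\}$, initially 1. It is set to 1 whenever the clock of $j$ rings, and is set to 0 at rate $g_j(t)$ using independent randomness. Given the path of $d$, the flags are independent and $\xi_j(t)$ has mean $x_j(t)$. Write

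$$D=\sum_j\frac{g_j\xi_j}{\nu_j}=\frac dL\sum_j\frac{\omega_j\xi_j}{\max(x_j,\varepsilon)} .$$

When a flag drops from 1 to 0, call its asset, provided that $D\le d+\eta$ just beforehand. The asset has not been called since its clock last rang, so it is fresh and not on call. Use the budget $c=d+2\eta$. Lemma 2 then applies with $\Gamma=M/(\varepsilon L)$.

The drift of $I_j$ is $\gamma_j-\nu_ju_j-\rho_jI_j$. Hence, by (1),

$$\sum_j\langle u_j\rangle=\langle D\rangle-\langle D\,1\{D>d+\eta\}\rangle-\sum_j\omega_j\langle I_j\rangle . \tag{5}$$

We estimate the three terms in turn.

Since $g_jx_j\le\rho_jd/L$, we have $1-x_j\le d^{[\rho_j]}/L$. Thus (4) gives $\langle1\{x_j<\varepsilon\}\rangle\le\varepsilon^{44}$. The conditional mean of $D$ given the path of $d$ is

$$\frac dL\sum_j\omega_j\min(1,x_j/\varepsilon),$$

and it follows that $\langle D\rangle\ge\langle d\rangle-M\varepsilon^{44}$.

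This conditional mean is at most $d$, the conditional variance is at most $M^2\delta/(\varepsilon^2L)$, and $D\le M/\varepsilon$. By Chebyshev's inequality, the second term on the right of (5) is at most

$$\frac{M^3\delta}{\varepsilon^3L\eta^2}\le\varepsilon^{17}.$$

By Lemma 2, the third term is at most $4M^3\delta/(\varepsilon\eta^2)\le4\varepsilon^{23}$. The three errors sum to less than $2\varepsilon^{17}$, as required.

## 5. Reduction to a squad of bounded size

Let $\mathcal S$ be a system satisfying the hypotheses of Theorem 1, and write $V(\cdot)$ for the optimal average reward of a system. The case $\bar r=0$ is trivial. We scale the rewards so that $\bar r=1$, whence $2/3\le V(\mathcal S)\le1$ by Theorem 2.

### 5.1. The core and the reserves

If $K_j\ge1$ and $\omega_j(K_j)>\delta$, put $y_j=K_j$. If $K_j=0$, put $y_j=0$. Otherwise let $y_j$ be a state supplied by Definition 2. In every case, either $y_j=0$ or $\omega_j(y_j)\ge\theta\delta$.

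Let $m=\lceil M/(\varepsilon\theta\delta)\rceil$. The *core* consists of the $m/\varepsilon$ assets with the largest values of $R_j(y_j)$, or of all the assets if there are fewer than this.

We form a system $\mathcal S_1$ as follows. The core is unchanged. An asset outside the core with $K_j\ge1$ and $\omega_j(K_j)\le\delta$ is replaced by the light asset with parameters $\nu_j(K_j)$, $\rho_j(K_j-1)$ and $R_j(K_j)$, which we call a *reserve*. All other assets are deleted. A policy for $\mathcal S_1$ that gives no effort to tired reserves can be applied directly to $\mathcal S$, with the same reward.

**Lemma 5.** $V(\mathcal S_1)\ge V(\mathcal S)-4\varepsilon$.

*Proof.* We may suppose that some asset lies outside the core. Let $F$ be the least value of $R_j(y_j)$ in the core. Simulate $\mathcal S$ under an optimal stationary policy, and call the $m$ core assets that earn least under it the *pool*. Together they earn at most $\varepsilon$.

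Give each of the other core assets the effort of its simulated copy. Give each reserve the effort of its copy while that copy is in its top state, and no effort otherwise. By Lemma 1, these efforts earn at least what they earn in the simulation. For a reserve, the shadow is the indicator that the copy is in its top state.

Let $d(t)\le M$ be the remaining simulated effort outside the core. By the choice of the $y_j$, it earns at most $F\langle d\rangle/(1-\varepsilon)$. We transfer it to the pool. Each pool member receives effort $d(t)/m$ when its state is at least $y_j$, and none otherwise. Its state then never falls below $y_j-1$. By (2), the proportion of time that it spends below $y_j$ is at most $M/(m\theta\delta)\le\varepsilon$. The pool therefore earns at least $F(\langle d\rangle-\varepsilon M)$.

The same construction with $d\equiv M$ shows that $(1-\varepsilon)FM\le V(\mathcal S)\le1$. The total loss is consequently at most

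$$\varepsilon+FM\Big(\frac{\varepsilon}{1-\varepsilon}+\varepsilon\Big)\le4\varepsilon .$$

This concludes the proof.

Call a reserve a *star* if $R_j>\varepsilon^{-2}$. In (3), asset $j$ may be active in its top state for any proportion of time up to $\omega_j/(1+\omega_j)$, and otherwise passive. Since $\bar r=1$, these maximal proportions sum to at most $\varepsilon^2$ over the stars. Hence

$$\sum_{\text{stars}}\omega_j\le(1+\delta)\varepsilon^2 . \tag{6}$$

Under any policy the stars earn at most

$$H=\sum_{\text{stars}}R_j\omega_j,$$

and the reserves with $R_j<\varepsilon^3$ earn at most $M\varepsilon^3\le\varepsilon$. Remove both kinds of reserve. Round the reward of each remaining reserve down to the form $\varepsilon^3(1+\varepsilon)^k$ with integer $k\ge0$, and call the resulting system $\mathcal S_2$. Then

$$V(\mathcal S_2)\ge(1-\varepsilon)\{V(\mathcal S_1)-H-\varepsilon\}. \tag{7}$$

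The reserves of $\mathcal S_2$ with a given reward form a *class*. There are at most $\varepsilon^{-3}$ classes, and the sum of their distinct rewards is at most $(1+\varepsilon)\varepsilon^{-3}$.

### 5.2. The model squad

The *model squad* $\mathcal S^*$ consists of the core together with the following groups, for each class with reward $R$.

(a) If the load of the class is at least $M$, the class is represented by one group of $M$ one-state assets with reward $R$.

(b) Otherwise, list the class in increasing order of recovery rate. Cut the list into consecutive blocks $B_1,\dots,B_q$ with loads in $[\ell,\ell+\delta]$, followed by a possibly empty block $B_{q+1}$ with load less than $\ell$. For $1\le i\le q$, introduce a group $Q_i$ of $\ell/\delta$ identical light assets. Each has reward $R$, load $\delta$, and recovery rate equal to the largest in $B_i$.

There are at most $\varepsilon^{-3}M/\ell\le\varepsilon^{-9}$ groups, each with at most $\varepsilon^{-46}$ members. Thus $\mathcal S^*$ has at most $2\varepsilon^{-55}/\theta$ assets. In case (b), the recovery rates are nondecreasing along the sequence

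$$B_1,\ Q_1,\ B_2,\ Q_2,\ \dots,\ Q_q,\ B_{q+1}.$$

Each term of this sequence can stand in for the next, and so each of $\mathcal S_2$ and $\mathcal S^*$ can imitate the other.

**Lemma 6.** (i) $V(\mathcal S^*)\ge\sigma^2V(\mathcal S_2)-3\varepsilon$.

(ii) *An optimal stationary policy for $\mathcal S^*$ yields a policy for $\mathcal S_2$ that earns at least $\sigma^2V(\mathcal S^*)-\varepsilon$, uses total effort at most $M-2\varepsilon$, and gives no effort to tired reserves.*

*Proof.* In both parts, one system is the *leader* and the other is the *follower*. The leader is $\mathcal S_2$ in (i) and $\mathcal S^*$ in (ii). Simulate the leader under an optimal stationary policy, with all its transition rates multiplied by $\sigma$. This changes neither its average reward nor its loads.

When a core asset of the leader has effort $u$, give its counterpart effort $\sigma u$. Lemma 1 applies with $\alpha=\sigma u$ and $\beta=\sigma(1-u)$. The follower's core therefore earns at least $\sigma$ times the reward of the leader's core. The simulation makes no reference to the follower's other assets.

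Consider a class of type (b). In part (i), let $Q_i$ follow $B_{i+1}$. In part (ii), let $B_i$ follow $Q_i$. In each pair, the leading group has load $L_0\le\ell+\delta$ and the following group has load $L\in[\ell,\ell+\delta]$. Let $a(t)$ be the effort given to fresh members of the leading group, and put $d=\sigma^2a$.

We verify (4). For a member $j$ of the following group, comparison of the exponential kernels gives

$$d^{[\rho_j]}\le\sigma\,a^{[\sigma\rho_j]} .$$

The event $d^{[\rho_j]}>(1-\varepsilon)L$ therefore implies that

$$a^{[\sigma\rho_j]}>(1+3\varepsilon)\ell\ge L_0+2\varepsilon\ell .$$

All the simulated recovery rates in the leading group are at least $\sigma\rho_j$. By Lemma 3, the long-run probability of this event is at most $\delta L_0/(2\varepsilon\ell)^2\le\varepsilon^{44}$. Lemma 4 now shows that the following group achieves average effort at least $\sigma^2\langle a\rangle-2\varepsilon^{17}$ on fresh assets, while never using more than $\sigma^2a+2\eta$.

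The same conclusion holds for a class of type (a), with $a(t)$ the reward-earning effort of the leader in that class. In part (i), the $M$ one-state assets simply share the effort $\sigma^2a$. In part (ii), choose reserves from the class with load $L\in[M,M+\delta]$ and apply Lemma 4 to them. Condition (4) holds because $d=\sigma^2a\le(1-\varepsilon)L$ at all times.

The follower's total effort is at most

$$\sigma M+2\eta\varepsilon^{-9}\le M-2\varepsilon .$$

The errors from Lemma 4 cost at most $\varepsilon^{-9}\cdot\varepsilon^{-2}\cdot2\varepsilon^{17}\le\varepsilon$ in reward. In part (ii) every group of the leader is followed, and the assertion is proved. In part (i) the blocks $B_1$ are not followed. By (2), together they earn at most $(\ell+\delta)(1+\varepsilon)\varepsilon^{-3}\le2\varepsilon$. This completes the proof.

*Proof of Theorem 1.* Construct $\mathcal S^*$ and solve it by linear programming. It has at most $2\varepsilon^{-55}/\theta$ assets, each with at most $K+1$ states, and its data have polynomial length. The time required is therefore as stated. From Lemma 5, (7) and Lemma 6(i),

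$$V(\mathcal S^*)+H\ge(1-9\varepsilon)\{V(\mathcal S)-5\varepsilon\}-3\varepsilon\ge V(\mathcal S)-17\varepsilon . \tag{8}$$

Apply the policy of Lemma 6(ii) to the corresponding assets of $\mathcal S$. It leaves a budget $c=2\varepsilon$ unused, which we give to the stars. Call star $j$ at rate $\rho_j/\varepsilon$ whenever it is fresh and not on call. By (6), Lemma 2 applies with $\Gamma=1/\varepsilon$, and gives $\langle I_j\rangle\le\varepsilon$.

The condition of being fresh and not on call is entered at rate at most $\rho_j$ and left at rate $\rho_j/\varepsilon$. It therefore also holds for a proportion at most $\varepsilon$ of the time. Thus star $j$ is tired for a proportion at least $1-2\varepsilon$ of the time, and by (2) it earns at least $(1-2\varepsilon)R_j\omega_j$.

The whole policy consequently earns at least

$$\hat r=\sigma^2\{V(\mathcal S^*)+H\}-\varepsilon .$$

By (8), $\hat r\ge V(\mathcal S)-26\varepsilon$. Since $V(\mathcal S)\ge2/3$, this is at least $(1-40\varepsilon)V(\mathcal S)$. This concludes the proof.

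**Remarks 1.** 1. We have not tried to economize on powers of $\varepsilon$. The theorem settles a question of complexity, and the scheme is not proposed as a practical replacement for the index heuristic.

2. We do not know whether durability can be dispensed with for assets having three or more states. An asset with several valuable states of small load has several relevant recovery rates. The proof of Lemma 6 depends on sorting assets by a single one.

## 6. Machine repair, spinning plates, and squads that cannot idle

In the *machine repair problem*, machine $j$ earns at rate $c_j\ge0$ while working and fails at rate $\mu_j$. When broken, it is restored at rate $\lambda_j$ while attended by one of $M$ repairers. Repairs may be preempted, and the aim is to maximize the average reward. All data in this section are rational.

**Corollary 1.** *For the machine repair problem, a policy earning at least $1-40\varepsilon$ times the optimal reward can be computed in time $2^{O(\varepsilon^{-55})}$ times a polynomial in the length of the data.*

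*Proof.* By balance, the proportion of time for which machine $j$ works is $\lambda_j/\mu_j$ times the proportion for which it is under repair. Regard a broken machine as a fresh asset, with $\nu_j=\lambda_j$, $\rho_j=\mu_j$, $R_j(1)=c_j\lambda_j/\mu_j$ and $R_j(0)=0$. Repair policies are then the squad policies that give no effort to tired assets. Any squad policy can be converted into one of these without loss. By Lemma 1, we may run it on shadows and apply each effort only while the shadow is fresh. The result follows from Theorem 1 and Example 1.

A *spinning plate* has states $0,\dots,K_j$. It rises at rate $\lambda_j(x)$ when active and falls at rate $\mu_j(x)$ when passive, these rates being positive except that $\lambda_j(K_j)=\mu_j(0)=0$. Under either action it earns at a nonnegative, nondecreasing rate $R_j(x)$. Exactly $M<J$ plates are active.

Dropping the asset suffix, put $\phi(0)=1$, $\phi(K+1)=0$ and

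$$\phi(y)=\frac{\lambda(y-1)}{\lambda(y-1)+\mu(y)},\qquad 1\le y\le K .$$

For $0\le y\le K+1$, let $G(y)=R(y)\phi(y)+R(y-1)\{1-\phi(y)\}$, omitting terms with coefficient zero. Theorem 3 of Glazebrook *et al.* (2006) states that the plate is strictly indexable if and only if both $\phi(x)$ and

$$W(x)=\frac{G(x+1)-G(x)}{\phi(x)-\phi(x+1)}$$

are strictly decreasing for $0\le x\le K$.

**Corollary 2.** *The conclusion of Theorem 1 holds for the spinning plates problem if every plate is strictly indexable and either has two states or satisfies $\mu_j(1)\ge\theta\lambda_j(0)$.*

*Proof.* Permitting idleness does not change the optimal reward. Indeed, by Lemma 1 with the two actions interchanged, a plate that receives extra effort can be kept above a shadow that does not.

Under any policy, $\lambda(y-1)z^+(y-1)=\mu(y)z^-(y)$. The proportion of time spent either active in $y-1$ or passive in $y$ is therefore $z^+(y-1)/\{1-\phi(y)\}$, and the mean reward rate during this time is $G(y)$. It follows that the average reward of the plate is

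$$R(0)+\sum_{x=0}^K\tilde R(x)z^+(x),\qquad\text{where }\ \tilde R(x)=\frac{G(x+1)-G(0)}{1-\phi(x+1)}\ge0 .$$

Now $\tilde R(x)$ is the mean of $W(0),\dots,W(x)$ with weights $\phi(i)-\phi(i+1)$, and so is decreasing in $x$. Reversing the order of the states gives a squad asset with rewards $\tilde R$. Its top state has load $\mu(1)/\lambda(0)$, so it is durable by Example 1. Apply Theorem 1 and add the nonnegative constant $\sum_jR_j(0)$.

We conclude with the squad system in its original form.

**Corollary 3.** *Suppose that exactly $M<J$ assets must be active at all times, and that every asset is $(\varepsilon,\theta)$-durable. A policy earning at least $1-41\varepsilon$ times the optimal reward can be computed in time $(K+1)^{O(\varepsilon^{-55}/\theta+M/\varepsilon)}$ times a polynomial in the length of the data. The term $M/\varepsilon$ may be omitted if $J\ge M/\varepsilon$.*

*Proof.* If $J<M/\varepsilon$, solve the problem exactly. Otherwise choose $1/\varepsilon$ disjoint sets of $M$ assets. Under an optimal policy, one of these sets earns at most a fraction $\varepsilon$ of the reward. For each set in turn, apply Theorem 1 to the remaining assets, and use the members of the set to fill any idle places. The choice with the largest $\hat r$ earns at least $(1-40\varepsilon)(1-\varepsilon)$ times the optimum.
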